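\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[comma,authoryear,square]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MOV}{\textsf{MOV}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ds}{\mathrm{ds}}
\newcommand{\ys}{\mathrm{ys}}

\begin{document}

\title{Only Close Elections Are Hard: Winner Prediction for the Kemeny, Young, and Dodgson Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A poll usually predicts an election by applying the voting rule to a small random sample. For the rules of Kemeny, Young, and Dodgson this leaves a basic difficulty, because finding the winner of the sample is itself \textsf{NP}-hard. We show that the assumption which makes polling possible, a margin of victory of $\eps n$ among $n$ voters, also removes the computational hardness.

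Our main result is that the exact Kemeny winner among $m$ candidates can then be found in time $2^{\poly(1/\eps)}m^{1+o(1)}$, from an optimal number of sampled votes. For fixed $\eps$, this is barely more than the time needed to read one vote. More strongly, for \emph{every} election we find a ranking that becomes the unique Kemeny ranking once an $\eps$ fraction of the voters adopt it. This strengthens the guarantee of the known approximation scheme for feedback arc set in tournaments, and it solves all $(1+\eps)$-stable instances of that problem exactly. Under the randomized exponential time hypothesis, the Kemeny rule passes from hard to easy at margin $n/(\log m)^{\Theta(1)}$. For every fixed $\eps$, we also give sample-optimal polynomial time algorithms for the Young and Dodgson rules. The Slater rule, in contrast, stays hard.
\end{abstract}

\section{Introduction}

Several of the best known voting rules are defined by an optimization problem. Kemeny's rule looks for the ranking that disagrees least with the voters. The rules of Dodgson and Young look for the candidate who is closest to winning all pairwise contests. Deciding the winner is \textsf{NP}-hard for all three, and is even complete for parallel access to \textsf{NP} \citep{btt,hhr,rsv,hsv}.

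\citet{bd} studied elections in which the winner survives any change to a small fraction of the votes. They showed that a sample of size independent of the number of voters then reveals the winner, and pointed out that this covers rules with a hard winner problem. For such rules, however, their bound on the sample size is superexponential in the number of candidates, and the rule must still be evaluated on the sample. Shrinking the sample does not help, since Kemeny aggregation is hard for four votes \citep{dkns}, and even for three \citep{peters,madarasi}. This leads to the question of this paper.

\begin{quote}
Can the winner under an \textsf{NP}-hard voting rule be found efficiently whenever the election is not close?
\end{quote}

Approximation algorithms do not answer it. The Kemeny score has an approximation scheme \citep{ks}. But with $n$ voters and $m$ candidates the optimal score can have order $nm^2$, while moving any one candidate to the top changes the score by less than $nm$. A nearly optimal ranking can therefore have anybody in first place. For the Dodgson and Young scores, even constant factor approximation is hard \citep{caragiannis}.

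\subsection{Our Contributions}

We consider the problem of \citet{bd}, and count running time as well as samples. Throughout, $m\ge2$ and $0<\eps,\delta\le 1/2$.

\begin{definition}[$(\eps,\delta)$-winner determination]\label{def:problem}
An election with $n$ voters and $m$ candidates is promised to have margin of victory at least $\max\{\eps n,2\}$. An algorithm may query the votes of voters of its choice. It must name the winner with probability at least $1-\delta$.
\end{definition}

When $\eps n>1$ this is the original promise. The number $2$ only keeps the promise from being empty, since every election has margin at least $1$.

\begin{itemize}
\item For the Kemeny rule, we solve the problem with $O(\eps^{-2}\log(m/\delta))$ samples in time $2^{\poly(1/\eps)}m^{1+o(1)}\log^2(1/\delta)$ (Theorem~\ref{thm:kemeny}). The promise concerns only the winner. The rest of the Kemeny ranking may be fragile and hard to compute.

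\item Behind this is a result that needs no promise. Given any election and any $k$ of its voters, we find in time $2^{\poly(n/k)}m^{1+o(1)}$ a ranking that is the unique Kemeny ranking once those voters adopt it. The same method gives an almost linear time $(1+\eps)$-certified algorithm for weighted feedback arc set in tournaments (Theorem~\ref{thm:cert} and Corollary~\ref{cor:fast}).

\item We locate the margin at which the Kemeny rule becomes tractable. Margin $n/(\log m)^{1/27}$ allows time $m^{1+o(1)}$. Under the randomized exponential time hypothesis, there is a constant $C$ for which margin $n/(\log m)^C$ does not allow polynomial time (Theorem~\ref{thm:eth}).

\item For fixed $\eps$, the Young and Dodgson winners can be found in polynomial time from an optimal number of samples (Theorems~\ref{thm:young} and~\ref{thm:dodgson}). This does not extend to all rules: the Slater rule is hard at margin $n/14$ (Theorem~\ref{thm:slater}).
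\end{itemize}

\begin{table}[htbp]
\centering
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
\textbf{Voting rule} & \textbf{Samples} & \textbf{Time (constant $\delta$)}\\\hline\hline
Kemeny & $\Theta(\eps^{-2}\log(m/\delta))$ & $2^{\poly(1/\eps)}m^{1+o(1)}$, Theorem~\ref{thm:kemeny}\\\hline
Young & $\Theta(\eps^{-2}\log(m/\delta))$ & $m^{O(\eps^{-2})}$, Theorem~\ref{thm:young}\\\hline
Dodgson & $\Theta(\eps^{-2}\log(m/\delta))$ & $m^{O(\eps^{-2}\log(1/\eps))}$, Theorem~\ref{thm:dodgson}\\\hline
Slater & -- & \textsf{NP}-hard for $\eps=1/14$, Theorem~\ref{thm:slater}\\\hline
\end{tabular}}
\medskip
\caption{Winner determination under a margin of victory. The sample lower bounds are due to \citet{bd}.}
\end{table}

\subsection{Related Work}

Later work on sampling under a margin includes estimating the margin \citep{dn} and predicting district-based elections \citep{dks}. Its concern is the number of samples. Attempts to get around the hardness of winner determination have mostly assumed a small parameter, such as the optimal score \citep{karpinski}, or random votes \citep{hh}. \citet{xz} showed that the Kemeny, Young, and Dodgson scores remain hard in natural semi-random models. We know of no earlier polynomial time algorithm for any of these rules under a small constant margin alone.

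The closest algorithmic work is the approximation scheme of \citet{ks}. From it we take two operations: moving one candidate, and reordering an interval by an additive approximation algorithm \citep{afk,fk}. The idea of bounding the interaction between moves by counting the candidates that cross a position is also theirs. \citet{ailon} evaluated single moves by sampling at geometric scales, and obtained a decomposition of the problem in nearly linear time. Both papers bound the error by $\eps$ times the optimal cost. We need more: against every competing ranking, the error must be at most $\eps$ times the distance to that ranking.

A guarantee of this type is called \emph{certified} by \citet{mm}. It yields exact solutions of instances that are stable in the sense of \citet{bl}. For dense Max-Cut, $(1+\eps)$-stable instances were solved by \citet{bdls}. Linear programming relaxations of Dodgson's rule appear in \citep{rsv,caragiannis}.

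\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:upper} gives the algorithms, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Voting and Voting Rules}

A \emph{ranking} of the candidate set $\mathcal C$ is a bijection $\sigma:\mathcal C\to[m]$, with position $1$ at the top. Each vote is a ranking. Let $D(a,b)$ be the number of votes with $a$ above $b$ minus the number with $b$ above $a$. A \emph{Condorcet winner} is a candidate $a$ with $D(a,b)>0$ for all $b\ne a$. For an antisymmetric matrix $A$, put
\[\val_A(\sigma)=\sum_{\sigma(a)<\sigma(b)}A(a,b).\]

\begin{itemize}
\item \textbf{Kemeny:} A Kemeny ranking maximizes $\val_D$. The winners are the top candidates of such rankings.
\item \textbf{Slater:} The same, with each entry of $D$ replaced by its sign.
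\item \textbf{Young:} The score $\ys(x)$ is the largest size of a set of voters among whom $x$ is the Condorcet winner, or $0$ if there is no such set. The highest score wins.
\item \textbf{Dodgson:} The score $\ds(x)$ is the least total number of places by which $x$ must be lifted in the votes to become the Condorcet winner. The lowest score wins.
\end{itemize}

Ties are resolved by a fixed order on $\mathcal C$. All four rules elect the Condorcet winner when there is one. The \emph{margin of victory} \MOV{} is the least number of votes whose replacement can change the winner. Running times count arithmetic operations and array accesses at unit cost.

\subsection{Distances and Certified Rankings}

Let $d(\sigma,\tau)$ be the number of pairs that $\sigma$ and $\tau$ order differently. This is a metric. Fix an antisymmetric matrix $A$ with entries in $[-1,1]$. For $\lambda\ge0$, the \emph{gain} from $\sigma$ to $\tau$ at price $\lambda$ is
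\[
G_\lambda(\sigma,\tau)=\sum_{\substack{\sigma(a)<\sigma(b)\\ \tau(a)>\tau(b)}}\bigl(A(b,a)-\lambda\bigr)
=\frac{\val_A(\tau)-\val_A(\sigma)}2-\lambda\, d(\sigma,\tau).
\]
The triangle inequality gives
\begin{equation}\label{eq:super}
G_\lambda(\sigma,\sigma')+G_\lambda(\sigma',\sigma'')\le G_\lambda(\sigma,\sigma'').
\end{equation}

\begin{definition}
The \emph{defect} of $\sigma$ is $\Delta_\lambda(\sigma)=\max_\tau G_\lambda(\sigma,\tau)\ge0$. The ranking $\sigma$ is \emph{$\lambda$-certified} for $A$ if $\Delta_\lambda(\sigma)=0$.
\end{definition}

\subsection{Chernoff Bound}

\begin{theorem}[\citealp{hoeffding}]\label{thm:chernoff}
Consider $\ell$ independent random variables, each confined to an interval of length $2b>0$. Their average exceeds its expectation by $\theta b$ or more with probability at most $e^{-\theta^2\ell/2}$. The same bound holds for the lower tail.
\end{theorem}

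\section{Results on Lower Bounds}\label{sec:lower}

For small enough $\eps,\delta$ and large $n$, \citet{bd} prove that every Condorcet consistent rule needs $\Omega(\eps^{-2}\log m)$ samples and $\Omega(\eps^{-2}\log(1/\delta))$ samples. Our sample bounds are therefore optimal, and this section deals with time.

The condition $\MOV\ge2$ cannot be dropped for the Kemeny rule. Every election with four voters has margin at least $n/4$. Repeatedly finding and deleting the winner produces a Kemeny ranking, which is \textsf{NP}-hard to find for four voters \citep{dkns}.

Next we show that the margin cannot be too small. The randomized exponential time hypothesis says that for some $c>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$.

\begin{theorem}\label{thm:eth}
Under this hypothesis, there is a constant $C$ such that $(\eps,1/3)$-winner determination for the Kemeny rule with $\eps=(\log m)^{-C}$ has no algorithm running in time $\poly(m,n)$.
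\end{theorem}

\begin{proof}
Given a digraph on $p$ vertices, it is \textsf{NP}-hard to find an ordering with the most forward arcs \citep{karp}. Give each ordered pair $(a,b)$ of distinct vertices an independent uniform weight in $[10p^2]$, and add $10p^4$ if it is an arc. Call the result $\omega(a,b)$. Every ordering of maximum forward weight has the most forward arcs. By the isolation lemma \citep{mvv}, this ordering is unique with probability at least $9/10$. Suppose that it is.

Following \citet{mcgarvey}, the two votes $a\succ b\succ Z$ and $\mathrm{reverse}(Z)\succ a\succ b$, where $Z$ lists the other candidates, add $2$ to $D(a,b)$ and cancel on all other pairs. Take $p^2\omega(a,b)$ copies of these two votes for each $(a,b)$. Then $n=O(p^8)$, and the best ranking leads every other in $\val_D$ by at least $4p^2$. Replacing one vote changes such a lead by less than $2p^2$, so $\MOV\ge2$.

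Append dummy candidates to the bottom of all votes until $m=p+2^{\lceil n^{1/C}\rceil}$. Even after one vote is replaced, every original candidate beats every dummy. So no dummy immediately precedes an original candidate in a Kemeny ranking, and the dummies come last. Thus the winner is unchanged, and $\MOV\ge2\ge\eps n$.

The assumed algorithm now finds the first vertex of the optimal ordering. After that vertex is deleted, the rest of the ordering is optimal with at least the same lead, so we can repeat. Reducing the error by majority votes, we solve the digraph problem in time $2^{O(p^{8/C})}\poly(p)$. Since 3-SAT reduces to it in polynomial time, this contradicts the hypothesis when $C$ is large. \qed
\end{proof}

\begin{theorem}\label{thm:slater}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no polynomial time algorithm for $(1/14,1/3)$-winner determination for the Slater rule.
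\end{theorem}

\begin{proof}
For seven voters, it is \textsf{NP}-hard to decide whether a given candidate heads some Slater ranking \citep{bachmeier,lampis}. Take four copies of each vote. Then $|D(a,b)|\ge4$ for all pairs, so one replacement changes no sign, and $\MOV\ge2=n/14$. The algorithm thus finds a Slater winner for any seven votes, and by repeated deletion a Slater ranking. Computing the optimal value with and without the given candidate decides the question. \qed
\end{proof}

\section{Results on Upper Bounds}\label{sec:upper}

To prove that an output $x$ is the winner, we show that otherwise a few replaced votes would unseat the true winner. The optimal score of the given election never has to be computed.

\subsection{Kemeny Voting Rule}

Additional votes for a ranking $\sigma$ put a price on each pair that a competitor reverses. Our aim is therefore a certified ranking. We first prove a structural lemma: up to a small \emph{relative} error, the inversions of any permutation are those of single moves together with rearrangements of short disjoint intervals.

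For a permutation $\tau$ of $[m]$, let $\chi(\tau)$ be the indicator vector of its inverted pairs. Let $[v\to p]$ be the permutation that moves $v$ to position $p$ and keeps the order of the other elements.

\begin{lemma}\label{lem:decomp}
Let $0<\alpha\le1$, and let $\tau$ be a permutation of $[m]$ with $d$ inversions. There are a set $M\subseteq[m]$, a partition of $[m]$ into intervals $J$, and permutations $\tau_J$ that fix everything outside $J$, such that
\begin{gather}
\sum_{v\in M}|\tau(v)-v|\le2d,\qquad \sum_{|J|\ge2}|J|^2\le \frac{2^{14}d}{\alpha^2},\label{eq:sizes}\\
\Bigl\|\chi(\tau)-\sum_{v\in M}\chi([v\to\tau(v)])-\sum_J\chi(\tau_J)\Bigr\|_1\le\alpha d.\label{eq:error}
\end{gather}
\end{lemma}

\begin{proof}
Let $F=\sum_v|\tau(v)-v|$. Each $v$ lies in at least $|\tau(v)-v|$ inverted pairs, so $F\le2d$ \citep{dg}. This gives the first bound for any $M$. For $0\le p\le m$, say that $v$ \emph{crosses cut $p$} if exactly one of $v,\tau(v)$ is at most $p$. Let $c(p)$ count these elements. Then $c(0)=c(m)=0$ and $\sum_pc(p)=F$.

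\emph{The partition.} Put $K=(32/\alpha)^2$. Choose a partition into intervals, called blocks, that minimizes
\[\sum_J\binom{|J|}2+K^2\sum_{p\text{ a boundary}}c(p)^2 .\]
Let $P$ denote the first sum. Splitting a block at cut $p$ into parts of sizes $x,y$ cannot help, so $Kc(p)\ge\sqrt{xy}\ge\min\{x,y\}$. Over the interior cuts of $J$, these minima add up to $\lfloor|J|^2/4\rfloor\ge\frac12\binom{|J|}2$. Hence $P\le2KF$. It follows that $\sum_{|J|\ge2}|J|^2\le4P\le16Kd$, which proves \eqref{eq:sizes}.

Merging adjacent blocks of sizes $x,y$ at cut $p$ cannot help either, so $K^2c(p)^2\le xy$. If $x=y=1$, this forces $c(p)=0$. Otherwise $xy\le2\binom x2+2\binom y2$. Summing over the boundaries gives $K^2\sum c(p)^2\le4P\le8KF$. Let $b_J$ be the sum of $c$ over the two boundary cuts of $J$. Then
\begin{equation}\label{eq:b}
\sum_Jb_J^2\le 32F/K .
\end{equation}

\emph{Movers and stayers.} Call $v$ a \emph{mover} if $v$ and $\tau(v)$ lie in different blocks, and a \emph{stayer} otherwise. Let $M$ be the set of movers. A mover \emph{touches} $J$ if the closed interval between $v$ and $\tau(v)$ meets $J$. It then crosses a boundary of $J$, so at most $b_J$ movers touch $J$.

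Let $h_J$ be the maximum of $c$ over the interior and boundary cuts of $J$, and let $F_J$ be the total displacement of the stayers in $J$. Any $s$ elements that cross a cut in the same direction have total displacement at least $1+3+\dots+(2s-1)=s^2$. So at most $\sqrt{2F_J}$ stayers cross a given cut of $J$. Every mover that crosses it touches $J$. Therefore
\begin{equation}\label{eq:h}
h_J\le b_J+\sqrt{2F_J}.
\end{equation}

\emph{The error.} Define $\tau_J$ by sorting $J$, with key $\tau(u)$ for a stayer $u$ and key $v+\frac12$ for a mover $v$. Together, the $\tau_J$ invert exactly the pairs of stayers that $\tau$ inverts, and no pair of movers. Three sources of error remain.
\begin{enumerate}
\item The permutation $\tau_J$ may invert a stayer $u$ and a mover $v\in J$. Then $u$ crosses cut $v$. This contributes at most $h_J$ for each mover that starts in $J$.
\item For a mover $v$ with $p=\tau(v)\in J$, the inversions of $[v\to p]$ may differ from the inversions of $\tau$ that contain $v$. If $p>v$, an element $u\neq v$ precedes $v$ after the single move exactly when $u\le p$, and precedes it under $\tau$ exactly when $\tau(u)\le p$. These differ only if $u$ crosses cut $p$. If $p<v$, the same holds with cut $p-1$. This contributes at most $h_J$ for each mover that ends in $J$.
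\item A pair of movers inverted by $\tau$ is counted twice. Their two intervals intersect, so they touch a common block. There are at most $\sum_Jb_J^2/2$ such pairs.
\end{enumerate}
The movers that start in $J$ are distinct from those that end in $J$, and all of them touch $J$. By \eqref{eq:h}, Cauchy--Schwarz, and \eqref{eq:b}, the total error is at most
\[
\sum_J\Bigl(b_Jh_J+\frac{b_J^2}2\Bigr)\le\frac32\sum_Jb_J^2+\sqrt{2F\sum_Jb_J^2}\le\Bigl(\frac{48}K+\frac8{\sqrt K}\Bigr)F\le\alpha d .
\]
This proves \eqref{eq:error}. \qed
\end{proof}

The lemma lets us charge the defect of a ranking to only $O(m)$ local tests. A \emph{window} is a set of positions $(is,(i+2)s]\cap[m]$, where $s<2m$ is a power of two and $i$ is an integer with $0\le is<m$. There are $O(m)$ windows, of total size $O(m\log m)$. Every interval $J$ lies in a window of size less than $4|J|$. A \emph{site} is a candidate or a window. Let $N=O(m)$ be the number of sites.

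Fix $\lambda\in[0,1]$ and $\alpha\in(0,1]$, and put $\gamma=\alpha^3/2^{18}$. The \emph{violation} of a site at a ranking $\sigma$ is defined as follows.
\begin{itemize}
\item For a candidate $a$, let $z(a)$ be the maximum of $G_\lambda(\sigma,\tau)-\alpha d(\sigma,\tau)$ over the rankings $\tau$ obtained by moving $a$ alone. We allow $\tau=\sigma$, so $z(a)\ge0$.
\item For a window $W$, let $z(W)=\max\{0,\ \max_\tau G_\lambda(\sigma,\tau)-\gamma|W|^2\}$, where $\tau$ ranges over the rearrangements of the candidates in $W$.
\end{itemize}

\begin{lemma}\label{lem:local}
For every $\sigma$, the defect $\Delta_{\lambda+5\alpha}(\sigma)$ is at most the sum $Z$ of the violations of all sites.
\end{lemma}

\begin{proof}
Name the candidates by their positions in $\sigma$, and apply Lemma~\ref{lem:decomp} to an arbitrary $\tau$, with $d=d(\sigma,\tau)$. The gain $G_\lambda(\sigma,\tau)$ is a linear function of $\chi(\tau)$ whose coefficients have absolute value at most $2$. So the error in \eqref{eq:error} contributes at most $2\alpha d$. The single moves contribute at most $\sum_az(a)+2\alpha d$.

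Assign each block with $|J|\ge2$ to a window of size less than $4|J|$ that contains it. The permutations $\tau_J$ assigned to one window $W$ combine into one rearrangement of $W$, and their gains add. By \eqref{eq:sizes}, the blocks contribute at most
\[\sum_Wz(W)+16\gamma\sum_{|J|\ge2}|J|^2\le\sum_Wz(W)+\alpha d.\]
Thus $G_\lambda(\sigma,\tau)\le Z+5\alpha d$, which is the claim. \qed
\end{proof}

To improve a window we need an additive approximation. Such algorithms are known \citep{afk,fk}. For completeness we prove the version we use, by the sampling method of \citet{ggr}.

\begin{lemma}\label{lem:dense}
Let $B$ be an antisymmetric matrix on $L$ elements with entries in $[-2,2]$, and let $q\ge2$ be an integer. In time $q^{O(q^4)}L$ one can list $q^{O(q^4)}$ rankings so that, with probability at least $1/2$, one of them has value at least $\max\val_B-11L^2/q$.
\end{lemma}

\begin{proof}
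For a labeling $x$ of the elements by $[q]$, let $Q(x)=\sum_{x(a)<x(b)}B(a,b)$. A partition into parts of size at most $\lceil L/q\rceil$ has at most $L^2/(2q)$ pairs inside parts. So cutting an optimal ranking into $q$ such pieces gives a labeling $x^0$ with $Q(x^0)\ge\max\val_B-L^2/q$.

Split the elements arbitrarily into groups $W_1,\dots,W_q$ of size at most $\lceil L/q\rceil$. For $i=1,\dots,q$, obtain $x^i$ from $x^{i-1}$ by relabeling $W_i$ as follows. Draw $q^3$ fresh uniform elements. For each $a\in W_i$ and $j\in[q]$, use them to form the unbiased sample estimate of
\[\sum_{b\notin W_i}B(a,b)\,\mathrm{sgn}\bigl(x^{i-1}(b)-j\bigr),\]
and give $a$ the label with the largest estimate. Each estimate has variance at most $4L^2/q^3$. So the largest absolute error $e_a$ among the $q$ estimates for $a$ satisfies $\E e_a\le2L/q$.

Over all steps, $Q$ loses at most $2\sum_ae_a$ on pairs between groups and at most $2L^2/q$ on pairs inside groups. By Markov's inequality, $2\sum_ae_a\le8L^2/q$ with probability at least $1/2$. In that case $Q(x^q)\ge\max\val_B-11L^2/q$.

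The labeling $x^q$ is determined by the $q^4$ sampled elements and their labels at the time they were drawn. Try all $q^{q^4}$ choices of these labels. For each resulting labeling $x$, list two rankings that sort by label, one breaking ties in a fixed order and the other in the reverse order. Their average value is $Q(x)$. \qed
\end{proof}

We store the current ranking in a balanced search tree with subtree sizes, so that each position query or move takes time $O(\log m)$.

\begin{lemma}\label{lem:improve}
Given $\sigma$, a site, and $\rho\in(0,1/2)$, one can update $\sigma$ to a ranking $\tau$ such that, with probability at least $1-\rho$, the gain $G_\lambda(\sigma,\tau)$ is at least the violation of the site. The time is $2^{O(\alpha^{-13})}L\,\polylog(m/\rho)$, where $L=1$ for a candidate and $L=|W|$ for a window $W$.
\end{lemma}

\begin{proof}
In both cases we list some options, compute a lower bound on the gain of each, and take the option with the best lower bound. Keeping $\sigma$ is always an option, with bound $0$.

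For a candidate, list the possible moves in either direction by distances $t=\lceil(1+\alpha/4)^i\rceil$, $i\ge0$. Estimate each gain within $\alpha t/4$ by sampling the candidates passed, and subtract $\alpha t/4$. Consider any move by a distance $t^*\ge1$. The list contains a move in the same direction with $(1-\alpha/4)t^*\le t\le t^*$. Its gain is smaller by at most $\alpha t^*/2$, and its lower bound loses at most another $\alpha t^*/2$. So the best lower bound is at least $z(a)$.

For a window, define an antisymmetric $B$ on its candidates by $B(a,b)=A(a,b)+\lambda$ for $\sigma(a)<\sigma(b)$. The gain of a rearrangement is half its increase in $\val_B$. Run Lemma~\ref{lem:dense} $O(\log(1/\rho))$ times with $q=\lceil11/\gamma\rceil=O(\alpha^{-3})$. With probability at least $1-\rho/2$, some listed rearrangement has gain within $\gamma L^2/2$ of the best. Estimate each listed gain within $\gamma L^2/4$ by sampling pairs, and subtract $\gamma L^2/4$. The best lower bound is then at least $z(W)$.

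By Theorem~\ref{thm:chernoff}, $\poly(1/\alpha)\log(m/\rho)$ samples per estimate make all estimates accurate with probability at least $1-\rho/2$. \qed
\end{proof}

Plain local search might spend order $m^2$ steps on small improvements. We avoid this by raising the price in phases. Each phase stops at a random time, a device familiar from nonconvex optimization \citep{gl}.

\begin{theorem}\label{thm:cert}
Given access to the entries of an antisymmetric $A\in[-1,1]^{m\times m}$, one can find an $\eps$-certified ranking with probability at least $3/4$ in time $2^{O(\eps^{-26})}m^{1+o(1)}$. The $o(1)$ term does not depend on $\eps$.
\end{theorem}

\begin{proof}
For an integer $r\ge1$ to be chosen, put
\[\alpha=\frac{\eps}{10r},\qquad R=\bigl\lceil(20m^2/\eps)^{1/r}\bigr\rceil,\qquad T=RN,\qquad \rho=\frac1{20rT}.\]
Start from any ranking. In phase $i=0,\dots,r-1$, set $\lambda=5\alpha i$, draw $t$ uniformly from $\{0,\dots,T-1\}$, and perform $t$ steps. A step applies Lemma~\ref{lem:improve} to a uniformly random site. Output the final ranking.

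For the analysis, replace any update that misses the guarantee of Lemma~\ref{lem:improve} by one that meets it. This alters the run with probability at most $1/20$.

Consider a phase that starts at $\sigma_0$, and imagine running it for all $T$ steps, through $\sigma_1,\dots,\sigma_T$. By Lemma~\ref{lem:local},
\[\E\bigl[G_\lambda(\sigma_j,\sigma_{j+1})\mid\sigma_j\bigr]\ge\Delta_{\lambda+5\alpha}(\sigma_j)/N .\]
By \eqref{eq:super}, the gains of all $T$ steps add up to at most $\Delta_\lambda(\sigma_0)$. Since $t$ is uniform and independent of these steps,
\[\E\bigl[\Delta_{\lambda+5\alpha}(\sigma_t)\mid\sigma_0\bigr]\le\frac NT\,\Delta_\lambda(\sigma_0)=\frac{\Delta_\lambda(\sigma_0)}R.\]
Initially $\Delta_0\le m^2/2$. So the output $\sigma$ satisfies $\E\Delta_{\eps/2}(\sigma)\le m^2/(2R^r)\le\eps/40$. With probability at least $19/20$ we have $\Delta_{\eps/2}(\sigma)<\eps/2$. Every $\tau\ne\sigma$ has $d(\sigma,\tau)\ge1$, so then $G_\eps(\sigma,\tau)\le G_{\eps/2}(\sigma,\tau)-\eps/2<0$.

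A random site has expected size $O(\log m)$. The expected running time is therefore at most
\[2^{O((r/\eps)^{13})}\,m^{1+2/r}\,\polylog(m).\]
Stopping at twenty times this bound loses probability at most $1/20$. Finally, take $r=\lceil(\log m)^{1/27}\rceil$, and use $(r/\eps)^{13}\le r^{26}+\eps^{-26}$ and $r^{26}=o(\log m)$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:kemeny}
The following hold for the Kemeny rule.
\begin{enumerate}
\item Given any election and any set $U$ of $k$ voters, $1\le k<n$, one can find in time $2^{\poly(n/k)}m^{1+o(1)}$ a ranking $\sigma$ with the following property, with probability at least $2/3$. If the votes in $U$ are replaced by $\sigma$, then $\sigma$ is the unique Kemeny ranking.
\item The $(\eps,\delta)$-winner determination problem can be solved with $O(\eps^{-2}\log(m/\delta))$ samples in time $2^{O(\eps^{-26})}m^{1+o(1)}\log^2(1/\delta)$.
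\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa=k/n$. Let $A^*$ be the matrix $D$ of the voters outside $U$, divided by $n-k$. Sample $\ell=O(\kappa^{-2}\log(m/\delta))$ of these voters uniformly with replacement. Let $A$ be the matrix $D$ of the sample, divided by $\ell$. With probability at least $1-\delta/2$, all entries of $A-A^*$ have absolute value at most $\kappa/2$. Assume this. We evaluate entries of $A$ only when they are needed, in time $O(\ell)$ each.

Use Theorem~\ref{thm:cert} to find a ranking $\sigma$ that is $(\kappa/2)$-certified for $A$. It is then $\kappa$-certified for $A^*$. Let $D'$ be the matrix of the election in which all voters in $U$ vote $\sigma$. For every $\tau\ne\sigma$,
\[\frac{\val_{D'}(\tau)-\val_{D'}(\sigma)}2\le\bigl((n-k)\kappa-k\bigr)\,d(\sigma,\tau)<0 .\]
Taking $\delta=1/6$ proves the first part.

For the second part, let $k=\max\{\lceil\eps n\rceil,2\}-1$ and choose any $U$ of that size. Then $\eps n/2\le k<\MOV\le n$. Replacing the votes in $U$ cannot change the winner, so the winner is the top candidate of $\sigma$. Run the search independently $O(\log(1/\delta))$ times on the same sample, and output the most frequent top candidate. \qed
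\end{proof}

The same argument recovers any other feature of the Kemeny ranking that $k$ replacements cannot alter, such as the set of its first ten candidates.

In \emph{weighted feedback arc set in tournaments}, we are given weights $\omega\ge0$ with $\omega(a,b)+\omega(b,a)=1$, and we minimize $\sum_{\sigma(a)<\sigma(b)}\omega(b,a)$. A \emph{$\beta$-perturbation} multiplies each weight by a factor in $[1,\beta]$. An instance is \emph{$\beta$-stable} if all its $\beta$-perturbations have the same unique optimum.

\begin{corollary}\label{cor:fast}
Let $\beta=(1+\eps)/(1-\eps)$. In time $2^{\poly(1/\eps)}m^{1+o(1)}$, with probability at least $3/4$, one can find a ranking that is exactly optimal for a $\beta$-perturbation of the input. This ranking is a $\beta$-approximation, and it is the optimum if the input is $\beta$-stable.
\end{corollary}

\begin{proof}
Let $\sigma$ be $\eps$-certified for $A(a,b)=\omega(a,b)-\omega(b,a)$. On the pairs that a ranking $\tau$ reverses, let $X$ be the total weight against $\sigma$ and $Y$ the total weight in its favor. Then $X-Y\le\eps(X+Y)$, that is, $X\le\beta Y$. So $\sigma$ is optimal once the weights in its favor are multiplied by $\beta$. This perturbation preserves the cost of $\sigma$ and raises every other cost by a factor of at most $\beta$. \qed
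\end{proof}

\subsection{Young Voting Rule}

For the remaining two rules, we solve a linear program on the sample and absorb the rounding error into the margin. Let $w$ be the winner, and put
\[\theta=\eps/40,\qquad \ell=\lceil2\theta^{-2}\ln(3m/\delta)\rceil .\]
Call the election \emph{large} if $n\ge2\theta^{-2}\ln(4m)$. If it is not large, we can afford to read every vote. If it is large, we sample $\ell$ votes uniformly with replacement. Let $\mu$ be the distribution of a random vote and $\hat\mu$ the empirical distribution of the sample.

By a \emph{deviation} we mean one of the tail events in Theorem~\ref{thm:chernoff}. A deviation has probability at most $\delta/(3m)$ over the sample. It has probability at most $1/(4m)$ over independent choices for the $n$ voters of a large election. Note that $\theta\ell\ge1$, and that $\theta n\ge1$ in a large election.

\begin{lemma}\label{lem:repair}
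In a large election, suppose that $x$ is above each other candidate in at least $(\frac12-7\theta)n$ votes. Then moving $x$ to the top of at most $19\theta n$ suitable votes makes $x$ the Condorcet winner.
\end{lemma}

\begin{proof}
Select each vote independently with probability $18\theta$. For each $y\ne x$, the expected fraction of votes that still have $y$ above $x$ is at most $(1-18\theta)(\frac12+7\theta)\le\frac12-2\theta$. With positive probability, neither these $m-1$ fractions nor the selected fraction exceeds its expectation by more than $\theta$. \qed
\end{proof}

\begin{theorem}\label{thm:young}
For the Young rule, $(\eps,\delta)$-winner determination can be solved with $O(\eps^{-2}\log(m/\delta))$ samples. The time is $\poly(m,1/\eps,\log(1/\delta))$ for large elections and $m^{O(\eps^{-2})}$ otherwise.
\end{theorem}

\begin{proof}
If the election is not large, try all $2^n=m^{O(\eps^{-2})}$ sets of voters. Assume now that it is large. For a candidate $x$, let $u_y(v)$ be $1$ if the vote $v$ has $x$ above $y$, and $-1$ otherwise. For $t\ge0$, define
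\begin{align*}
Y_x(t,\mu)&=\max\bigl\{\E_\mu f(v):\ 0\le f\le1,\ \ \E_\mu[f(v)u_y(v)]\ge-t\text{ for all }y\ne x\bigr\}\\
&=\min_{\pi\ge0}\ \Bigl(\E_\mu\max\Bigl\{0,1+\sum_y\pi_yu_y(v)\Bigr\}+t\|\pi\|_1\Bigr).
\end{align*}
The equality is linear programming duality. Output a candidate $x$ that maximizes $Y_x(\theta,\hat\mu)$.

Fix an optimal $f$ for $Y_w(0,\mu)$. Barring $m$ deviations, it shows that $Y_w(\theta,\hat\mu)\ge Y_w(0,\mu)-\theta\ge\ys(w)/n-\theta$. For each candidate $x$, fix an optimal $\pi$ for $Y_x(2\theta,\mu)$. The function averaged in the dual lies in $[0,1+\|\pi\|_1]$. Barring one deviation per candidate, $\pi$ shows that $Y_x(\theta,\hat\mu)\le Y_x(2\theta,\mu)+\theta$. So with probability at least $1-\delta$, the output satisfies
\[nY_x(2\theta,\mu)\ge\ys(w)-2\theta n.\]

Suppose that this holds and $x\ne w$. Take an optimal $f$ for $Y_x(2\theta,\mu)$, and keep each vote $v$ independently with probability $f(v)$. Avoiding $m$ deviations, we obtain a set $S$ of voters with $|S|\ge\ys(w)-3\theta n$ and $\sum_{v\in S}u_y(v)\ge-3\theta n$ for all $y$.

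Let $s=\lfloor3\theta n\rfloor+1$. If at least $s$ voters lie outside $S$, move $x$ to the top of $s$ of their votes. Adding them to $S$ shows that the new score of $x$ exceeds $\ys(w)$, while the score of $w$ has not increased. If fewer than $s$ voters lie outside $S$, then $D(x,y)\ge-6\theta n$ for all $y$, and Lemma~\ref{lem:repair} applies. In both cases at most $19\theta n<\eps n$ replacements unseat $w$, a contradiction. \qed
\end{proof}

\subsection{Dodgson Voting Rule}

Dodgson's rule brings two further difficulties. The cost of one lift can be as large as $m-1$, and promoting a rival can lower the score of $w$.

For a candidate $x$, let $a_y(v,j)\in\{0,1\}$ indicate that $x$ is above $y$ after being lifted by $j\ge0$ places in the vote $v$, stopping at the top. A \emph{plan} chooses a random lift $j$ for each vote. For $t\in[0,1]$, let $\Lambda_x(t,\mu)$ be the least value of $\E j$ over plans with $\E a_y(v,j)\ge t$ for all $y\ne x$, where $v\sim\mu$. By duality,
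\begin{equation}\label{eq:dual}
\Lambda_x(t,\mu)=\max_{\pi\ge0}\bigl(\E_\mu\psi_\pi(v)+t\|\pi\|_1\bigr),\quad
\psi_\pi(v)=\min_{j\ge0}\Bigl(j-\sum_y\pi_ya_y(v,j)\Bigr).
\end{equation}
Note that $-\|\pi\|_1\le\psi_\pi\le0$.

\begin{lemma}\label{lem:trim}
Apply an optimal plan for $\Lambda_x(t,\mu)$ independently to the $\ell$ sampled votes, or to the $n$ votes of a large election. Barring $2m$ deviations, these votes admit integer lifts of average at most $\Lambda_x(t,\mu)$ that put $x$ above each $y\ne x$ in at least a $t-3\theta$ fraction of them.
\end{lemma}

\begin{proof}
Let $n'$ be the number of votes. Barring these deviations, $x$ is above each $y$ in at least a $t-\theta$ fraction of the lifted votes. Also, for each $h\in[m-1]$, the fraction of lifts of size at least $h$ is at most $\Pr[j\ge h]+\theta$. Cancel the $\lceil\theta n'\rceil\le2\theta n'$ largest lifts. Now the fraction of lifts of size at least $h$ is at most $\Pr[j\ge h]$. Summing over $h$ bounds the average lift by $\E j$. \qed
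\end{proof}

\begin{lemma}\label{lem:dodgson}
Let $a_y$ and $\psi_\pi$ refer to the candidate $w$.
\begin{enumerate}
\item Moving a candidate $x\ne w$ to the top of a vote $v$ lowers each of $\psi_\pi(v)$ and $\ds(w)$ by at most $1$.
\item If $\pi_y\ge1$ and $v$ has $w$ above $y$, then moving $w$ to the bottom of $v$ raises $\psi_\pi(v)$ by at least $1$.
\item If $\Lambda_w(\frac12,\mu)>0$, then every optimal $\pi$ for it has some $\pi_y\ge1$.
\item If $y$ is above $w$ in every vote, then $\ds(y)<\ds(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Whatever a lift by $j$ achieves in the new vote, a lift by $j+1$ achieves in the old one.

(2) Suppose that $w$ drops by $s\ge1$ places. In the new vote, the lift $0$ has lost the reward $\pi_y\ge1$. A lift $j\ge1$ achieves no more than the lift $\max\{0,j-s\}\le j-1$ did in the old vote.

(3) When all $\pi_y\le1$, the lift $0$ attains the minimum in $\psi_\pi$, so the dual objective is linear in $\pi$. If its value is positive and all $\pi_y<1$, then scaling $\pi$ up slightly improves it.

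(4) Take optimal lifts for $w$. In every vote where $w$ passes $y$, lift $y$ instead, to the position that $w$ reached. Leave the other votes alone. This makes $y$ the Condorcet winner. It is strictly cheaper, because $w$ passes $y$ at least once. \qed
\end{proof}

\begin{theorem}\label{thm:dodgson}
For the Dodgson rule, $(\eps,\delta)$-winner determination can be solved with $O(\eps^{-2}\log(m/\delta))$ samples. The time is $\poly(m,1/\eps,\log(1/\delta))$ for large elections and $m^{O(\eps^{-2}\log(1/\eps))}$ otherwise.
\end{theorem}

\begin{proof}
\emph{Large elections.} Output a candidate $x$ that minimizes $\Lambda_x(\frac12-3\theta,\hat\mu)$. Put $\Lambda=\Lambda_w(\frac12,\mu)$. With probability at least $1-\delta$,
\[\Lambda_x(\tfrac12-4\theta,\mu)\le\Lambda_x(\tfrac12-3\theta,\hat\mu)\le\Lambda_w(\tfrac12-3\theta,\hat\mu)\le\Lambda .\]
The last inequality is Lemma~\ref{lem:trim}. The first holds for all candidates, barring one deviation each: an optimal $\pi$ for its left side satisfies $\E_{\hat\mu}\psi_\pi\ge\E_\mu\psi_\pi-\theta\|\pi\|_1$, and \eqref{eq:dual} applies.

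Suppose that these inequalities hold and $x\ne w$. Lemma~\ref{lem:trim}, applied to all $n$ votes, gives lifts of $x$ of total at most $n\Lambda$ after which Lemma~\ref{lem:repair} applies. So there is a set $X$ of at most $19\theta n$ votes such that moving $x$ to the top of them gives $\ds(x)\le n\Lambda$. This remains true if $w$ is also moved to the bottom of any votes.

If $\Lambda=0$, this change makes $x$ the Condorcet winner. Otherwise take an optimal $\pi$ for $\Lambda$ and, by Lemma~\ref{lem:dodgson}(3), a candidate $y$ with $\pi_y\ge1$. If at most $|X|$ votes have $w$ above $y$, move $w$ to the bottom of these and make no other change. Then $w$ loses by Lemma~\ref{lem:dodgson}(4). If there are more such votes, move $w$ to the bottom of $|X|+1$ of them, and then move $x$ to the top of the votes in $X$. By weak duality and Lemma~\ref{lem:dodgson}(1,2), the new election has
\[\ds(w)\ge\sum_v\psi_\pi(v)+\frac n2\|\pi\|_1\ge n\Lambda+(|X|+1)-|X|>\ds(x).\]
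In every case at most $2|X|+1\le39\theta n<\eps n$ replacements unseat $w$, a contradiction.

\emph{Other elections.} Read all votes, and put $H=\lceil8/\eps\rceil+2$. For each candidate and each $u\in[m]$, try all vectors of lifts that are multiples of $u$ and have total at most $Hnu$. There are
\[\binom{Hn+n}n\le(e(H+1))^n=m^{O(\eps^{-2}\log(1/\eps))}\]
such vectors. Record the least total that makes the candidate the Condorcet winner. A record is never below the true score. Output the candidate with the least record, using the fixed order for ties.

If $\ds(w)\le Hn$, then $u=1$ finds every score up to $Hn$ exactly, and the output is $w$. Otherwise take $u=\lceil\ds(w)/((H-1)n)\rceil\le m$, and round optimal lifts for $w$ up to multiples of $u$. The total is at most $\ds(w)+nu\le Hnu$. So the record of $w$ is at most
\[\ds(w)+nu\le\Bigl(1+\frac2{H-1}\Bigr)\ds(w)<\Bigl(1+\frac\eps4\Bigr)\ds(w).\]
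Now let $x\ne w$ and $k=\max\{\lceil\eps n\rceil,2\}-1$, so that $\eps n/2\le k<\MOV$. Take optimal lifts for $x$, and move $x$ to the top of the $k$ votes with the largest lifts. Its new score is at most $(1-\frac kn)\ds(x)$. By Lemma~\ref{lem:dodgson}(1) and $\ds(w)\ge2n$, the new score of $w$ is at least $\ds(w)-k\ge(1-\frac k{2n})\ds(w)$. Since $w$ still wins, $\ds(x)\ge(1+\frac k{2n})\ds(w)\ge(1+\frac\eps4)\ds(w)$. Thus $w$ has the least record. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

The winner problems of Kemeny, Young, and Dodgson are hard only in close elections. Under any constant margin of victory, each can be solved in polynomial time from the smallest possible sample, and the Kemeny winner can be found in almost linear time. The dependence on $\eps$ that we prove is far from practical. Several questions remain.

\begin{itemize}
\item What is the least $c$ for which time $2^{O(\eps^{-c})}\poly(m)$ suffices for the Kemeny rule? Can $m^{1+o(1)}$ be improved to $m\,\polylog(m)$?
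\item Do the Young and Dodgson rules admit time $f(\eps)\poly(m)$? Only elections with $O(\eps^{-2}\log m)$ voters are in doubt.
\item Our algorithms rely on the promised margin and do not verify it. Can the Kemeny margin of victory be estimated within $\eps n$ in polynomial time?
\end{itemize}

\end{document}
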